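\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks[4]

\begin{document}

\title{The largest possible gain from multipartite entanglement for the quantum broadcast channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entanglement shared jointly by a sender and $K$ receivers can multiply the private-message sum capacity of a quantum broadcast channel by a factor arbitrarily close to $K$, compared with unlimited entanglement between the sender and each single receiver. No channel allows a larger factor, and qubit stabilizer states, such as GHZ states, give no such gain on any channel. The proof uses an explicit family of channels with quantum input and classical outputs. We determine their capacity regions, up to a lower-order term, for every network of independent entanglement sources. For a common message and unrestricted entanglement, we also prove a single-letter capacity formula and an exponential strong converse for all finite-dimensional channels. The formula involves auxiliary systems of unbounded dimension.
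\end{abstract}

\section{Introduction}

A basic question of quantum information theory is how much a resource distributed in advance can add to the capacity of a noisy channel. For one receiver and shared entanglement the answer is known. The capacity has a single-letter formula, and EPR pairs are as good as any other entangled state \cite{BSST}.

With several receivers, it also matters what the receivers have in common. For the classical broadcast channel, binning \cite{M79} assigns one auxiliary variable to each receiver, while superposition coding \cite{C72} introduces a variable $V$ which all of them decode. Together they give the Marton-Gelfand-Pinsker region \cite{M79,GP80}, which was only recently shown to fall short of capacity \cite{HLL}. The common layer $V$ can raise the rates even when every message is private, that is, intended for one receiver.

Superposition coding and binning were extended to classical-quantum channels in \cite{YHD,SW,RSW}. Hirche and Morgan \cite{HM} used polar codes to add the common layer to Marton's region for binary-input classical-quantum channels. Their common layer is a classical variable. Our starting point is to ask what a common layer can be worth if it is quantum.

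Such a layer is absent from the usual model of entanglement-assisted broadcasting, where the sender shares a separate state with each receiver. For that model, Dupuis, Hayden and Li \cite{DHL} proved an analogue of the binning region and showed that its regularization is the capacity region; see also \cite{AJW}. Entanglement between the receivers alone is useless \cite{PDB}. For classical channels with non-signaling assistance, Yao and Jafar \cite{YJ} determined the capacity region and found that a tripartite resource can beat time sharing between bipartite ones. They also discuss earlier gains by a factor $K$ over unassisted coding.

Here we compare arbitrary shared entanglement with entanglement from independent sources, each of which connects the sender to some subset of the receivers. Time sharing between the sources guarantees a certain fraction of the unrestricted rates. Our main result, Theorem~\ref{thm:main}, gives one family of channels on which this guarantee is asymptotically all that can be achieved, for every network of sources at once. It has the following consequences for private messages.
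\begin{itemize}
\item The sum capacity can be almost $K$ times that of the model of \cite{DHL}. This factor is optimal.
\item On these channels, sources that each reach $\ell$ receivers give asymptotically the fraction $\ell/K$ of the unrestricted sum capacity. In particular, unlimited entanglement of the sender with every set of $K-1$ receivers is not enough.
\item The full gain needs multipartite shares whose number of qubits per channel use is exponential in the rate. On no channel can a gain come from qubit stabilizer states.
\end{itemize}
The common layer in our scheme consists of many copies of a random pure state. There are enough copies for every receiver to use them as a reference, but too few for anybody to learn the state. Theorem~\ref{thm:common} then determines, for every channel, the largest rate of a common message when the common layer may be quantum.

Section~\ref{sec:not} describes the model and collects facts about networks and symmetric subspaces. Section~\ref{sec:bc} treats private messages and then a common message. Section~\ref{sec:con} concludes.

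\section{Notation and definitions}\label{sec:not}

All systems are finite-dimensional, logarithms are to base two, and $[K]=\{1,\dots,K\}$. We write $H$, $I$ and $D$ for the von Neumann entropy, mutual information and relative entropy, and $\pi$ for a maximally mixed state. For $\alpha>1$, the sandwiched R\'enyi divergence \cite{MDSFT,WWY} is
\[
\widetilde D_\alpha(\rho\|T)=\tfrac{\alpha}{\alpha-1}\log\big\|T^{\frac{1-\alpha}{2\alpha}}\rho\,T^{\frac{1-\alpha}{2\alpha}}\big\|_\alpha .
\]

A broadcast channel is a quantum channel $\cN:A\to B_1\cdots B_K$. The sender has independent uniform messages $M=(M_0,M_1,\dots,M_K)$ of rates $R_0,R_1,\dots,R_K$. A code of length $n$ starts from a state on $E_0E_1\cdots E_K$ which is independent of $M$. The sender maps $E_0$ to $A^n$ by a channel that depends on $M$. Receiver $k$ measures $B_k^nE_k$ to estimate $(M_0,M_k)$. No secrecy is required.

A rate tuple is achievable if the average probability that some receiver errs can be made to vanish as $n\to\infty$. Limits of achievable tuples also count as achievable. The sum capacity is the largest achievable $R_1+\dots+R_K$.

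\subsection{Entanglement networks}

A \emph{network} is a family $\cH$ of subsets of $[K]$. A code uses $\cH$ if its shared state is a tensor product, over $S\in\cH$, of states held by the sender and the receivers in $S$. These states are arbitrary and may have any size. \emph{Pairwise} entanglement is the network of all singletons, and \emph{unrestricted} entanglement is the network $\{[K]\}$.

Let $1_S\in\{0,1\}^K$ be the indicator vector of $S$. We denote by $P(\cH)$ the set of all $u\in\mathbb R^K$ such that, componentwise,
\[
0\le u\le\sum_{S\in\cH}p_S1_S
\]
for some weights $p_S\ge0$ with $\sum_Sp_S\le1$.

\begin{proposition}\label{prop}
The following hold for every broadcast channel and every network $\cH$ whose sets cover $[K]$.
\begin{enumerate}
\item If private rates $(R_k)_{k\in[K]}$ are achievable with unrestricted entanglement and $u\in P(\cH)$, then $(u_kR_k)_{k\in[K]}$ is achievable with $\cH$.
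\item An additional qubit stabilizer state of any size, shared by all parties, does not enlarge the region achievable with $\cH$.
\end{enumerate}
\end{proposition}

\begin{proof}
If the sender keeps the shares of the receivers outside $S$, an unrestricted code uses only the source $S$ and still serves every receiver in $S$. Time sharing with weights $p_S$ proves the first statement.

For the second, let $Q_k$ be the stabilizer qubits of receiver $k$. Let $\mathcal S$ be the group of stabilizers supported on $Q=Q_1\cdots Q_K$. The state of $Q$ is proportional to $\sum_{g\in\mathcal S}g$. The global state is invariant under conjugation by $\mathcal S$, also after encoding and transmission.

Hence receiver $k$ can average his POVM over conjugation by the restrictions of $\mathcal S$ to $Q_k$ without changing his own error probability. On $Q_k$, the averaged POVM involves only the group $\mathcal P_k$ of Pauli operators that commute with $\mathcal S$. After a Clifford unitary on $Q_k$, this group is generated by all Pauli operators on some qubits $Q_k'$ and the $Z$ operators on some other qubits $W_k$. He may therefore measure $W_k$ in the computational basis beforehand and discard the rest of $Q_k$ outside $Q_k'$.

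The only elements of $\mathcal S$ that survive these operations lie in $\mathcal P_1\otimes\dots\otimes\mathcal P_K$. They commute with each $\mathcal P_k$, so they act trivially on each $Q_k'$. Thus $Q_1'\cdots Q_K'$ is maximally mixed given the measurement outcomes.

Fix outcomes that minimize the sum of the $K$ individual error probabilities. This increases the total error probability by a factor of at most $K$. By Uhlmann's theorem, the sender can prepare the conditional state of her share and $Q_1'\cdots Q_K'$ from EPR pairs with the single receivers. These pairs are available in $\cH$.
\end{proof}

Taking $u=(1/K,\dots,1/K)$ shows that the unrestricted sum capacity is at most $K$ times the pairwise one. For $K=2$, the second statement also follows from the decomposition of tripartite stabilizer states into EPR and GHZ states \cite{BFG}.

\subsection{The symmetric subspace}

Let $\Pi_m$ project onto the symmetric subspace of $(\mathbb C^d)^{\otimes m}$, which has dimension $d_m=\binom{d+m-1}{m}$. We write $\gamma$ for a pure state on $\mathbb C^d$, regarded as a projector, and $\bar\gamma$ for its complex conjugate. With the unitarily invariant probability measure,
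\begin{equation}\label{eq:sym}
\int\gamma^{\otimes m}\,\mathrm d\gamma=\frac{\Pi_m}{d_m},\qquad \frac{d_{i+1}}{d_i}=\frac{d+i}{i+1}.
\end{equation}
Let $A_0$ be this symmetric subspace, and define channels on $A_0$ by
\begin{equation}\label{eq:phi}
\Phi_L(\rho)=d_m\int\tr(\rho\,\gamma^{\otimes m})\,\bar\gamma^{\otimes L}\,\mathrm d\gamma .
\end{equation}
Thus $\Phi_L$ measures its input and prepares $L$ copies of the conjugate outcome. Each single-copy marginal of $\Phi_L$ is $\Phi_1$.

\begin{lemma}\label{lem:moe}
If $m,L\le d$, then every state $\rho$ on $A_0^n$ satisfies
\[
H\big(\Phi_L^{\otimes n}(\rho)\big)\ge nL\Big(1-\frac md\Big)\log\frac dL .
\]
\end{lemma}

\begin{proof}
The channel $\Phi_L$ is entanglement breaking, so its minimum output entropy is additive \cite{Shor}. We may therefore take $n=1$. Chiribella's identity \cite{Chi}, also proved in \cite{Har}, states that
\[
\overline{\Phi_L(\rho)}=\sum_{s=0}^{\min(m,L)}w_s\,\frac{d_s}{d_L}\,\Pi_L\big(\rho_s\otimes I^{\otimes(L-s)}\big)\Pi_L .
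\]
Here $\rho_s$ is the $s$-particle marginal of $\rho$, and
\[
w_s=\binom ms\binom{d+L-1}{L-s}\Big/\binom{d+m+L-1}{L}.
\]
The operator multiplying $w_s$ is a state, namely the output of the optimal cloner from $s$ to $L$ copies. Its eigenvalues are at most $d_s/d_L$. By \eqref{eq:sym}, its entropy is therefore at least $(L-s)\log(d/L)$. The hypergeometric distribution $w$ has mean $Lm/(d+m+L-1)\le Lm/d$. Concavity of the entropy completes the proof.
\end{proof}

\section{Broadcast channel}\label{sec:bc}

\subsection{Rate region for private messages}

A common message can be included at no extra cost, so we state the result in terms of the total rates $r_k=R_0+R_k$. For private messages alone, $r_k=R_k$.

\begin{theorem}\label{thm:main}
Let $K\ge2$ and $q\ge1$ be integers with $2^q\ge2Kq$. There is a broadcast channel $\cN_{K,q}$, with a quantum input and $K$ classical outputs of $2q$ bits each, such that the following holds for every network $\cH$. All rate tuples with
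\begin{equation}\label{eq:inner}
r\in\big(q-\log(2Kq)\big)\,P(\cH)
\end{equation}
are achievable with $\cH$, and all rate tuples achievable with $\cH$ satisfy
\begin{equation}\label{eq:outer}
r\in q\,P(\cH)+[0,\,\log q+3]^K .
\end{equation}
\end{theorem}

For example, let $C_\ell$ be the sum capacity when $\cH$ consists of all sets of $\ell$ receivers. Then
\[
\ell\big(q-\log(2Kq)\big)\le C_\ell\le \ell q+K(\log q+3).
\]
So $C_K/C_\ell\to K/\ell$ as $q\to\infty$. By Proposition~\ref{prop}, no channel has a larger ratio.

\begin{proof}
\emph{The channel.} Put
\[
d=2^q,\qquad j=\lfloor d/(Kq)\rfloor,\qquad m=Kj ,
\]
so that $m/d\le1/q$. The input consists of the symmetric subspace $A_0$ and of $K$ registers $A_1,\dots,A_K$ of $q$ qubits each.

The channel applies $\Phi_K$ to $A_0$, producing copies $G_1,\dots,G_K$ of $\bar\gamma$. For each $k$, it measures $G_kA_k$ in the Bell basis and sends the $2q$-bit outcome $Y_k$ to receiver $k$.

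\emph{Achievability.} Fix $S\in\cH$. For each channel use, the source $S$ prepares a maximally entangled state between $A_0$ and a second copy of the symmetric subspace, using a real orthonormal basis. The second copy consists of $Kj$ particles. Each receiver $k\in S$ obtains $j$ of them, which we call $V_k$, and also shares $q$ EPR pairs with the sender.

The sender inputs $A_0$ unchanged. Then the outcome $\gamma$ in \eqref{eq:phi} is uniformly distributed and leaves the second copy in the state $\bar\gamma^{\otimes m}$. Hence
\[
\rho^{G_kV_k}=\int\bar\gamma^{\otimes(j+1)}\,\mathrm d\gamma=\frac{\Pi_{j+1}}{d_{j+1}}\qquad(k\in S).
\]
As $A_k$ she inputs her halves of the EPR pairs, after applying a Pauli operator $U_{x_k}$ with $x_k\in\{0,1\}^{2q}$. The Bell measurement teleports $G_k$ to receiver $k$. After correcting for $Y_k$, he holds
\[
(U_{x_k}\otimes I)\,\frac{\Pi_{j+1}}{d_{j+1}}\,(U_{x_k}\otimes I)^\dagger .
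\]
This is a memoryless classical-quantum channel whose output depends on $x_k$ only. For uniform $x_k$, its average output is $\pi\otimes\Pi_j/d_j$. Its Holevo information is therefore
\[
\log\frac{d\,d_j}{d_{j+1}}=\log\frac{d(j+1)}{d+j}\ge\log\frac{j+1}2\ge q-\log(2Kq).
\]
Using an independent code \cite{Hol,SchW} for each receiver, all receivers in $S$ obtain this rate simultaneously. Time sharing over $S$, with the pair $(M_0,M_k)$ sent to receiver $k$, gives \eqref{eq:inner}.

\emph{Converse.} The registers $A_k$ can carry correlations that the network does not provide, and they are as large as the rates we wish to bound. To control them, we let each receiver predict $L$ copies of $\bar\gamma$ instead of one. This multiplies the relevant entropies by $L$, while $A_k$ still enters only once. We will take $L=q$.

Consider a code of length $n$ that uses $\cH$ and has error probability $\epsilon$. Apply $\Phi_L^{\otimes n}$ to the encoded system $A_0^n$, and call the output $G$. It consists of $L$ parts, each containing one copy from every channel use. Jointly with $A_k^nE_kM$, each part has the same state as the system $G_k^n$ inside the actual channel.

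Since $E_k$ is independent of $M$, Fano's inequality and data processing give
\begin{align}
(1-\epsilon)nr_k-1&\le I(M;Y_k^n|E_k)\notag\\
&\le 2nq-H(Y_k^n|E_kM)\notag\\
&= D\big(\rho^{Y_k^nE_kM}\big\|\pi\otimes\rho^{E_kM}\big)\notag\\
&\le D\big(\rho^{G_k^nA_k^nE_kM}\big\|\pi\otimes\rho^{A_k^nE_kM}\big)\notag\\
&= nq-H(G_k^n|A_k^nE_kM).\label{eq:fano}
\end{align}
In the fourth line we used that a Bell measurement has a uniform and independent outcome whenever one of its inputs is maximally mixed and independent of everything else.

Next we use subadditivity of conditional entropy, the bound $I(G;A_k^n|E_kM)\le2nq$, and Lemma~\ref{lem:moe} for each value of $M$:
\begin{align}
L\,H(G_k^n|A_k^nE_kM)&\ge H(G|A_k^nE_kM)\notag\\
&\ge H(G|M)-I(G;E_k|M)-2nq\notag\\
&\ge nL(q-\log L-1)\notag\\
&\qquad-I(G;E_k|M)-2nq.\label{eq:copies}
\end{align}
The last step uses $m/d\le1/q$. Combining \eqref{eq:fano} and \eqref{eq:copies} gives
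\begin{equation}\label{eq:rate}
(1-\epsilon)r_k-\frac1n\le\frac{I(G;E_k|M)}{nL}+\log L+1+\frac{2q}L .
\end{equation}

It remains to divide the information about $G$ among the sources. We use the chain rule as in proofs of Shearer-type inequalities \cite{MT}. Enumerate the sources as $S_1,S_2,\dots$, and let $F_a$ comprise all the receivers' shares of source $S_a$. Write $F$ for all the $F_a$ together, and define
\[
p_a=\frac{I(G;F_a|F_{<a}M)}{nLq}\ge0 .
\]
Given $M$, the systems $G$ and $F$ are separable, because $\Phi_L$ is entanglement breaking. Hence $H(G|FM)\ge0$, and
\[
\sum_ap_a=\frac{I(G;F|M)}{nLq}\le\frac{H(G|M)}{nLq}\le1 .
\]

The encoder does not act on $F$, so the $F_a$ are independent given $M$. Let $J=\{a:k\in S_a\}$. Then $E_k$ is a subsystem of $F_J$, and
\begin{align*}
I(G;E_k|M)&\le I(G;F_J|M)\\
&=\sum_{a\in J}I(GF_{J\cap[a-1]};F_a|M)\\
&\le\sum_{a\in J}I(GF_{<a};F_a|M)=nLq\sum_{a\in J}p_a .
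\end{align*}
Both equalities use the independence of the $F_a$. With $L=q$, inequality \eqref{eq:rate} becomes
\[
(1-\epsilon)r_k-\frac1n\le q\sum_{a:\,k\in S_a}p_a+\log q+3 .
\]
The weights $p_a$ do not depend on $k$. Letting $n\to\infty$ and $\epsilon\to0$ along a subsequence on which they converge proves \eqref{eq:outer}.
\end{proof}

Our scheme gives each receiver about $2^q/K$ qubits per channel use. Exponentially large shares cannot be avoided. Suppose that $\cH$ is supplemented by an arbitrary state in which each receiver holds at most $ne$ qubits, where $e\le d-q$ is an integer. In \eqref{eq:copies} we can treat these qubits like $A_k^n$, which replaces $2nq$ by $2n(q+e)$. Taking $L=q+e$ gives \eqref{eq:outer} with $\log(q+e)$ in place of $\log q$. For pairwise $\cH$, a rate $\theta q$ to every receiver therefore requires
\[
q+e\ge2^{(\theta-1/K)q-3}.
\]

\subsection{Capacity with a common message}

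We now turn to arbitrary channels. In \cite{HM} the common rate is bounded by $\min_kI(V;B_k)$ for a classical variable $V$. A quantum system cannot be copied, so each receiver needs his own share $V_k$. Define
\begin{equation}\label{eq:c0}
C_0(\cN)=\sup_\omega\min_kI(V_k;B_k).
\end{equation}
Here $\omega$ ranges over states on $AV_1\cdots V_K$ with $V_k$ of any finite dimension, and $\cN$ is applied to $A$. For a classical input $X$, the choice $V_k=X$ is optimal.

\begin{theorem}\label{thm:common}
With unrestricted entanglement, the common-message capacity of every finite-dimensional broadcast channel is $C_0(\cN)$. At any larger rate, the probability that all receivers decode correctly decays exponentially in $n$.
\end{theorem}

For $K=1$ this is due to \cite{BSST} and \cite{GW}. With several receivers, the strong converse has to preserve the trade-off between them. The next lemma makes this possible. It uses complex interpolation, which was applied to $\widetilde D_\alpha$ in \cite{Bei}. We write
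\[
\alpha=\frac1{1-2t},\qquad t_k=t\lambda_k,
\]
where $0<t\le1/6$ and $\lambda$ is a probability vector with positive entries.

\begin{lemma}\label{lem:int}
Let $\nu$ be a unit vector with marginals $\nu_k$ on disjoint subsystems. On subsystem $k$, let $\tau_k$ be a state and $T_k$ a positive definite operator. Then
\[
\log\Big\|\bigotimes_k\tau_k^{t_k}T_k^{-t_k}\,\nu\Big\|\le t\sum_k\lambda_k\widetilde D_\alpha(\nu_k\|T_k).
\]
\end{lemma}

\begin{proof}
By continuity we may assume $\tau_k>0$. For $x\in\mathbb R^K$ put
\[
g(x)=\sup_{y\in\mathbb R^K}\log\Big\|\bigotimes_k\tau_k^{x_k+\mathrm iy_k}T_k^{-x_k-\mathrm iy_k}\,\nu\Big\| .
\]
Hadamard's three-lines theorem, applied along any segment, shows that $g$ is convex.

At the point $x=t1_{\{k\}}$, all factors except the $k$-th are unitary. By H\"older's inequality, the squared norm there is
\begin{align*}
\tr\big(\tau_k^{2t}\,T_k^{-t-\mathrm iy_k}\nu_kT_k^{-t+\mathrm iy_k}\big)&\le\|T_k^{-t}\nu_kT_k^{-t}\|_\alpha\\
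&=2^{2t\widetilde D_\alpha(\nu_k\|T_k)} .
\end{align*}
The vector $(t_k)_k$ is the convex combination of these points with weights $\lambda_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
\emph{Achievability.} We use position-based coding \cite{AJW}. The parties share one copy of $\omega^{\otimes n}$ for each message, and the sender transmits the $A^n$ part of the copy selected by her message. By \cite{AJW} and the quantum Stein lemma, a receiver who holds the $V_k^n$ parts of all copies decodes with vanishing error if $R_0<I(V_k;B_k)$. The encoder is the same for all $k$, so a union bound suffices.

For the converse, fix $\eta>0$. We proceed in three steps.

\emph{A single-letter R\'enyi bound.} The set of tuples $\big(\omega^A,(H(B_k|V_k))_k\big)$ is bounded. It is also convex, since every $V_k$ can be given a copy of a classical flag. On its closure, $I(V_k;B_k)=H(B_k)-H(B_k|V_k)$ is concave and continuous. By the minimax theorem there is a probability vector $\lambda$ with $\sum_k\lambda_kI(V_k;B_k)\le C_0$ for all $\omega$. From now on we ignore receivers with $\lambda_k=0$.

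The entropy $H(B_k)$ is the infimum of $-\tr(\omega^{B_k}\log\sigma_k)$ over states $\sigma_k>0$. This expression is affine in $\omega^A$ and convex in $\sigma_k$. A second use of the minimax theorem gives states $\sigma_k>0$ such that, for all $\omega$,
\[
\sum_k\lambda_kD(\omega^{V_kB_k}\|\omega^{V_k}\otimes\sigma_k)\le C_0+\eta .
\]

We pass to $\widetilde D_\alpha$ by a standard expansion \cite{TCR}. Write $\rho=\omega^{V_kB_k}=\sum_a\rho_a|a\rangle\langle a|$ and $T=\omega^{V_k}\otimes\sigma_k=\sum_bT_b|b\rangle\langle b|$. Let $\Xi$ take the value $\log(\rho_a/T_b)$ with probability $\rho_a|\langle a|b\rangle|^2$. Then $\mathbb E\,\Xi=D(\rho\|T)$ and $\mathbb E\,2^{-\Xi}\le1$. Moreover $\rho\le\kappa T$ with $\kappa=\|\sigma_k^{-1}\|\dim B_k$, so $\mathbb E\,2^{\Xi}=\tr(\rho^2T^{-1})\le\kappa$.

For $s=\alpha-1\le3t\le1/2$, the Araki-Lieb-Thirring inequality and Taylor's theorem now give
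\[
\widetilde D_\alpha(\rho\|T)\le\tfrac1s\log\mathbb E\,2^{s\Xi}\le D(\rho\|T)+O(s),
\]
where the implied constant depends only on $\kappa$. Thus there is a constant $c$, independent of $\omega$, $t$ and the dimensions of the $V_k$, such that
\begin{equation}\label{eq:single}
\sum_k\lambda_k\widetilde D_\alpha(\omega^{V_kB_k}\|\omega^{V_k}\otimes\sigma_k)\le C':=C_0+\eta+ct .
\end{equation}

\emph{Iteration over the channel uses.} Fix a code and a message, and let $\psi$ purify the state after transmission. Restrict $E_k$ to the support of its state $\rho^{E_k}$, which does not depend on the message. On $E_kB_k^i$ put $\Sigma_{k,i}=\rho^{E_k}\otimes\sigma_k^{\otimes i}$. Define
\[
\chi_i=\bigotimes_k\Sigma_{k,i}^{-t_k}\,\psi,\qquad Z_i=\max_{\tau}\Big\|\bigotimes_k\tau_k^{t_k}\,\chi_i\Big\|,
\]
where $\tau_k$ ranges over states on $E_kB_k^i$. Lemma~\ref{lem:int} gives $Z_0\le1$. We claim that
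\begin{equation}\label{eq:step}
Z_i\le2^{tC'}Z_{i-1}.
\end{equation}
As in entropy accumulation \cite{DFR}, the single-letter bound will be applied to a reweighted state.

Let states $\mu_k$ on $V_k:=E_kB_k^{i-1}$ attain $Z_{i-1}$, and put
\[
\nu=Z_{i-1}^{-1}\bigotimes_k\mu_k^{t_k}\,\chi_{i-1}.
\]
Maximality has two consequences.

First, the marginal of $\nu$ on $V_k$ is $\mu_k$. Indeed, $\mu_k$ maximizes $\tr(\mu^{2t_k}W_k)$ over states $\mu$, where $W_k$ is the marginal of $\bigotimes_{l\ne k}\mu_l^{t_l}\chi_{i-1}$ on $V_k$. Equality in H\"older's inequality forces $W_k\propto\mu_k^{1-2t_k}$, and so $\mu_k^{t_k}W_k\mu_k^{t_k}\propto\mu_k$.

Second, $\chi_{i-1}$ lies in the support of $\bigotimes_k\mu_k$. Otherwise, replacing each $\mu_k$ by $(1-\delta)\mu_k+\delta\pi$ would give a squared norm of at least $(1-\delta)^{2t}Z_{i-1}^2+c'\delta^{2t}$ for some $c'>0$. Since $2t<1$, this exceeds $Z_{i-1}^2$ for small $\delta$.

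Let $T_k=\mu_k\otimes\sigma_k$, extended by the identity on its kernel. By the second consequence,
\[
\chi_i=Z_{i-1}\bigotimes_kT_k^{-t_k}\,\nu .
\]
The vector $\nu$ arises from $\psi$ through operators on the $V_k$, and these commute with the $i$-th channel use. Its marginals on $V_kB_{k,i}$ are therefore obtained by applying $\cN$ to a single state $\omega$ on $AV_1\cdots V_K$. By the first consequence, $\omega^{V_k}=\mu_k$. Lemma~\ref{lem:int} and \eqref{eq:single} now prove \eqref{eq:step}. Hence $Z_n\le2^{ntC'}$.

\emph{The success probability.} Let $\Lambda_k$ be the POVM element of receiver $k$ for the fixed message, and write $\Sigma_k=\Sigma_{k,n}$. We have $\Sigma_k^{t_k}\Lambda_k\Sigma_k^{t_k}=(\beta_k\tau_k)^{2t_k}$ for some state $\tau_k$, where
\[
\beta_k=\tr\big(\Sigma_k^{t_k}\Lambda_k\Sigma_k^{t_k}\big)^{1/(2t_k)}\le\tr(\Lambda_k\Sigma_k).
\]
The inequality follows from the Araki-Lieb-Thirring inequality and $0\le\Lambda_k\le I$. Therefore
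\[
\langle\psi|\bigotimes_k\Lambda_k|\psi\rangle\le Z_n^2\prod_k\beta_k^{2t_k}\le2^{2ntC'}\prod_k\big(\tr\Lambda_k\Sigma_k\big)^{2t_k}.
\]
The states $\Sigma_k$ do not depend on the message, so $\tr(\Lambda_k\Sigma_k)$ averages to at most $2^{-nR_0}$ over the messages. The last product is concave in these traces, because $\sum_k2t_k\le1$. The average success probability is thus at most
\[
2^{-2tn(R_0-C_0-\eta-ct)} .
\]
If $R_0>C_0$, choosing first $\eta$ and then $t$ small makes this decay exponentially.
\end{proof}

For two receivers with the same marginal channel $A\to B$, formula \eqref{eq:c0} becomes
\[
C_0=\sup_{\rho^A}\big[H(B)-E_{\mathrm{sq}}(B;\hat B)\big].
\]
Here $\hat B$ is the environment of the marginal channel, and $E_{\mathrm{sq}}(B;\hat B)=\frac12\inf I(B;\hat B|V_1)$ is the squashed entanglement \cite{CW}, with the infimum over all extensions $V_1$. To see this, exchange $V_1$ and $V_2$ according to a shared random bit, which turns the minimum in \eqref{eq:c0} into an average. We may take $\omega$ pure by enlarging $V_2$. Then $H(B|V_1)+H(B|V_2)=I(B;\hat B|V_1)$, and $V_1$ ranges over all extensions. Since the infimum defining $E_{\mathrm{sq}}$ need not be attained in finite dimension \cite{AS}, we do not claim a dimension bound in \eqref{eq:c0}.

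\section{Conclusion}\label{sec:con}

A quantum common layer can raise the private-message sum capacity of a broadcast channel by almost a factor $K$ over pairwise entanglement, which is the most that time sharing permits. On the channels $\cN_{K,q}$, the capacity region divided by $q$ converges to the time-sharing polytope of the entanglement network, whatever that network is. For a common message and unrestricted entanglement, the capacity is \eqref{eq:c0} and the strong converse holds.

The channels $\cN_{K,q}$ have quantum inputs of very large dimension. Our proof does not decide whether the factor $K$ over pairwise entanglement can be approached with a classical input, as in the model of \cite{HM}.

\end{document}
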